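# The Ibragimov–Hasminskii Constant for Polynomial Estimators of a Bounded Normal Mean

Claude

*Autonomous unpublished manuscript*

Short Title: Polynomial Minimax Risk

Key Words and Phrases: Bounded normal mean, Minimax risk, Polynomial estimator, Least favorable distribution.

## 1. Introduction

Ibragimov and Hasminskii (1985) observed that when a normal mean is known to lie in $[-m,m]$, the best linear estimator is minimax for quadratic loss up to a factor which does not depend on $m$. Feldman and Brown (1989) and Donoho, Liu and MacGibbon (1990) showed that this factor is at most 1.25. The table of Feldman and Brown places it near 1.2465, with the worst case near $m=1.6$.

A linear estimator is a polynomial of degree one. Their constant is therefore the first term of a sequence $\lambda(1)\ge\lambda(2)\ge\cdots$, where $\lambda(k)$ is the corresponding factor for polynomials of degree at most $k$. We ask whether this sequence tends to 1, and how fast.

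The question does not seem to have been considered before. Polynomial rules have been used in the $\Gamma$-minimax form of the problem; see Vidakovic (2000). The closest result is that of Alghamdi and Calmon (2021). For a fixed prior which is compactly supported, symmetric and decreasing away from zero, they showed that polynomials approximate the Bayes rule faster than any power of the degree. Their constants depend on the prior, whereas $\lambda(k)$ is a supremum over all $m$. Algorithms for a given $m$, such as that of Montiel Olea and Zubova (2026), also have guarantees which deteriorate as $m$ grows.

Our main result is that $\lambda(k)-1$ has exact order $k^{-6}$, and that the worst bound $m$ has order $k^2$. The constants in these statements are absolute, but we do not evaluate them. As a consequence, a modification of the $n$-point maximization used by Feldman and Brown gives the minimax risk with relative error $O(n^{-6})$ for all $m$ simultaneously.

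The exponent has a simple explanation. For large $m$ the minimax risk is close to $1-\pi^2/m^2$ (Levit (1980), Bickel (1981)), so misplacing the endpoints by one unit costs about $m^{-3}$. Near the endpoints a polynomial of degree $k$ resolves distances of order $m/k^2$. This distance equals the noise level when $m=k^2$, and then $m^{-3}=k^{-6}$.

The main difficulty is to show that smaller values of $m$ are no worse. When $\sqrt m\ll k\ll m$, a polynomial cannot follow features of unit width in the middle of the interval. We must prove that the minimax estimator has essentially no such features, although its prior is discrete and is not known explicitly.

Section 3 states the results. Sections 4 to 6 contain the lemmas, and Section 7 completes the proof.

## 2. Definitions and Notations

Let $X\sim N(\theta,1)$ with $|\theta|\le m$, and write $R(\theta,\delta)=E_\theta(\delta(X)-\theta)^2$. Denote by $r_m$ the minimax risk, and by $r_{m,k}$ the minimax risk among polynomials of degree at most $k$, where $k\ge1$. Thus $r_m\le r_{m,k}\le r_{m,1}=m^2/(m^2+1)$. Define

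$$\lambda(k)=\sup_{m>0}\frac{r_{m,k}}{r_m}.$$

The letters $c,C$ denote positive constants, which may change from line to line but never depend on $m$ or $k$. Subscripts indicate dependence on other quantities. We write $a\asymp b$ if $cb\le a\le Cb$. The standard normal density is $\phi$, and $\psi$ is a fixed smooth nondecreasing function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Distance from the endpoints is measured by

$$t(x)=m-|x|,\qquad \rho(x)=1+\max(t(x),0).$$

Put $Sg=2g'+g^2$. If $g$ is smooth and $g,g'$ have polynomial growth, the identity of Stein (1981) gives

$$R(\theta,x+g)=1+E_\theta\, Sg(X).\tag{2.1}$$

For $|x|<L$ let $q_L(x)=-(\pi/L)\tan(\pi x/2L)$. Then

$$Sq_L=-\pi^2/L^2,\qquad |q_L^{(i)}(x)|\le C_i(L-|x|)^{-1-i}\quad(i\ge0).\tag{2.2}$$

There is a symmetric least favorable distribution $G$. Its Bayes rule $\delta_m$ satisfies $R(\theta,\delta_m)\le r_m$ on $[-m,m]$, with equality on the support of $G$. See Ghosh (1964) or Johnstone (2019, Section 4.6). We write

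$$f=G*\phi,\qquad p=f'/f,$$

so that $\delta_m(x)=x+p(x)$ (Brown (1971)).

We use two classical inequalities for a polynomial $P$ of degree at most $k$:

$$\max_{[-L,L]}P^2\le\frac{(k+1)^2}{2L}\int_{-L}^LP^2,\tag{2.3}$$

$$|P(\pm L+z)|\le \exp\big(k\sqrt{2|z|/L}\big)\max_{[-L,L]}|P|\qquad(z\in\mathbb C).\tag{2.4}$$

The first follows from the Legendre expansion and the Cauchy–Schwarz inequality. The second follows from Bernstein's bound on ellipses with foci $\pm L$ (DeVore and Lorentz (1993, Chapter 4)).

The value $r_{m,k}$ is given by a finite problem. Let a prior put masses $y_1,\dots,y_n$ on points $z_1,\dots,z_n$ of $[-m,m]$. Under this prior let $\Sigma_{ij}=EX^{i+j}$ and $b_i=E\theta X^i$ for $0\le i,j\le n-1$, and define

$$\tilde\gamma(z,y)=\sum_{i=1}^n y_iz_i^2-b^{T}\Sigma^{-1}b .$$

This is a rational function of $(z,y)$.

**Lemma 1:** For $n\ge2$, $\;r_{m,n-1}=\max_{z,y}\tilde\gamma(z,y)$.

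**Proof:** The priors on $[-m,m]$ form a compact convex set. The average risk of a polynomial is continuous and linear in the prior, and is continuous and convex in the coefficients. By the minimax theorem of Sion (1958), $r_{m,n-1}$ is the maximum over priors of the least average risk of a polynomial of degree at most $n-1$.

The risk function of such an estimator is a polynomial in $\theta$ of degree at most $2n-2$. By Gauss quadrature it therefore suffices to consider priors with at most $n$ points. For these, least squares shows that the least average risk is $\tilde\gamma(z,y)$. ∎

## 3. The Minimax Risk of Polynomial Estimators

**Theorem 1:** Let $k,N\ge1$ be integers and let $A>0$.

(a) If $0<m\le2$, then $r_{m,k}/r_m-1\le C_Nk^{-N}$.

(b) If $2\le m\le k^2$, then $r_{m,k}-r_m\le C_N\,m^{-3}(m/k^2)^N$.

(c) If $m\ge\max(2,k^2)$, then $c(km)^{-2}\le r_{m,k}-r_m\le C(km)^{-2}$.

(d) If $m\ge2$ and $k^2\le Am$, then $r_{m,k}-r_m\ge c_Am^{-3}$.

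The proof is given in Section 7. The order of the constant follows at once.

**Theorem 2:** For every $k\ge1$,

$$1+ck^{-6}\le\lambda(k)\le1+Ck^{-6}.$$

For all sufficiently large $k$, every $m$ with $r_{m,k}/r_m-1\ge\frac12(\lambda(k)-1)$ satisfies $ck^2\le m\le Ck^2$.

**Proof:** For $m\ge2$ we have $0<r_2\le r_m\le1$. Part (a) with $N=8$, part (b) with $N=4$, and part (c) give the following bounds.

Table 1: Upper Bounds for $k^6(r_{m,k}/r_m-1)$

| Range | $m\le2$ | $2\le m\le k^2$ | $m\ge\max(2,k^2)$ |
|---|---|---|---|
| Bound | $C/k^{2}$ | $Cm/k^2$ | $C(k^2/m)^2$ |

Thus $\lambda(k)\le1+Ck^{-6}$. Part (c) at $m=2k^2$ gives the lower bound. Comparing that bound with Table 1 proves the last assertion. ∎

**Remark 1:** Let $m\to\infty$ and $k=k(m)$. By Theorem 1, $r_{m,k}-r_m=o(m^{-2})$ if and only if $k\to\infty$, and $r_{m,k}-r_m=o(m^{-3})$ if and only if $k/\sqrt m\to\infty$. If $k\ge m^{1/2+\epsilon}$ for a fixed $\epsilon>0$, the difference is smaller than every power of $1/m$.

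**Remark 2:** Lemma 1 and Theorem 2 give

$$r_m\le\max_{z,y}\tilde\gamma(z,y)\le(1+Cn^{-6})\,r_m\qquad\text{for all }m>0,\ n\ge2 .$$

Feldman and Brown maximize the ordinary Bayes risk over the same $n$-point priors. That risk is one minus the Fisher information of the marginal density, and Barletta and Dytso (2026, Theorem 1) show that this information is at least $(\log n)/(\pi n)^2$. Since $r_m\to1$, the worst relative error of the original method with $n$ fixed is at least $(\log n)/(\pi n)^2$.

**Remark 3:** For independent normal coordinates, the minimax risk over a hyperrectangle is the sum of the coordinate minimax risks (Donoho, Liu and MacGibbon (1990)). Coordinatewise polynomials of degree $k$ are therefore minimax up to a factor $1+Ck^{-6}$ over hyperrectangles of every dimension.

## 4. Bounds for Large m

The next two lemmas refine the argument of Levit and Bickel, which uses the $\cos^2$ prior and the functions $q_L$.

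**Lemma 2:** For all $m>0$ and $k\ge1$,

$$r_m\ge1-\frac{\pi^2}{m^2},\qquad r_{m,k}\ge1-\frac{\pi^2}{m^2}+\frac{c}{k^2m^2}.$$

**Proof:** Let $\delta$ be $\delta_m$ or a polynomial, and let $\beta(\theta)$ be its bias. The information inequality gives $R(\theta,\delta)\ge(1+\beta')^2+\beta^2\ge1+S\beta$. The density $w(\theta)=m^{-1}\cos^2(\pi\theta/2m)$ on $[-m,m]$ satisfies $w'=q_mw$ and $\int q_m^2w=\pi^2/m^2$. Integration by parts yields

$$\int R(\theta,\delta)w\ge1-\frac{\pi^2}{m^2}+\int(\beta-q_m)^2w .$$

This proves the first bound, which is well known.

If $\delta$ has degree at most $k$, so does $P(y)=m\beta(my)$. Put $U(y)=\pi(1-y^2)\tan(\pi y/2)$. Since $\cos(\pi y/2)\ge c(1-y^2)$ on $[-1,1]$,

$$\int(\beta-q_m)^2w\ge cm^{-2}\,\|(1-y^2)P+U\|^2,$$

where the norm is that of $L^2[-1,1]$.

The function $U$ is analytic for $|y|<3$, and $U(1)=4$. Its Taylor polynomial $U_k$ of degree $k+2$ at zero satisfies $|U-U_k|\le C2^{-k}$ on $[-1,1]$. Apply (2.3) to $(1-y^2)P+U_k$, whose value at 1 is $U_k(1)$. We obtain

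$$\|(1-y^2)P+U\|\ge\frac{\sqrt2\,(4-C2^{-k})}{k+3}-C2^{-k}\ge\frac1k$$

for large $k$. For each remaining $k$ the infimum of the norm over $P$ is positive, because $U$ is not a polynomial. ∎

The following estimator is nearly minimax and has some risk to spare near the endpoints. The spare risk will absorb the error of polynomial approximation.

**Lemma 3:** For $m\ge2$ there is a smooth function $\bar p$ on $\mathbb R$ with $|\bar p^{(i)}|\le C_i\rho^{-i}$ for all $i\ge0$, and

$$R(\theta,x+\bar p)\le1-\frac{\pi^2}{m^2}+\frac C{m^3}-\frac{c}{\rho(\theta)^4}\qquad(|\theta|\le m).$$

**Proof:** Let $b\ge1$ be an absolute constant to be chosen. If $m<4b$, take $\bar p=0$. Otherwise put $L_1=m+3b$, $L_2=m+4b\le2m$, and

$$\bar p(x)=\tfrac12\big(q_{L_1}(x)+q_{L_2}(x)\big)\,\psi(m+b+1-|x|),$$

extended by zero. The derivative bounds follow from (2.2), with constants independent of $b$. In particular $S\bar p\le C$ everywhere. For $|x|\le m+b$,

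$$S\bar p=\tfrac12(Sq_{L_1}+Sq_{L_2})-\tfrac14(q_{L_1}-q_{L_2})^2 .$$

For $0\le x<L$ we have

$$\frac{\partial q_L(x)}{\partial L}\ge\frac{\pi^2x}{2L^3}\sec^2\frac{\pi x}{2L}\ge\frac{2x}{L(L-x)^2}.$$

Hence $|q_{L_1}-q_{L_2}|\ge\frac12(L_2-|x|)^{-2}$ for $m/2\le|x|\le m+b$. For $|x|\le m/2$ we have $\frac1{16}(L_2-|x|)^{-4}\le m^{-4}$. Therefore

$$S\bar p(x)\le-\pi^2L_2^{-2}+m^{-4}-\tfrac1{16}(L_2-|x|)^{-4}\qquad(|x|\le m+b).$$

Let $t=t(\theta)$. The event $|X|>m+b$ has probability at most $2e^{-(b+t)^2/2}$. On the event $|X-\theta|\le1$ we have $|X|\le m+b$ and $L_2-|X|\le5(b+t)$. Thus (2.1) gives

$$R(\theta,x+\bar p)\le1-\pi^2L_2^{-2}+m^{-4}-c(b+t)^{-4}+Ce^{-(b+t)^2/2},$$

with $c,C$ independent of $b$. Fix $b$ so large that the last term is at most $\frac c2(b+t)^{-4}$ for every $t\ge0$. ∎

Define $M$ by $r_m=1-\pi^2/M^2$. Lemmas 2 and 3, together with $1-r_m\ge1/(m^2+1)$ for bounded $m$, show that

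$$m\le M\le m+C\qquad(m\ge2).\tag{4.1}$$

**Lemma 4:** For each $k$, the function $m^2(1-r_{m,k})$ is nondecreasing in $m$.

**Proof:** Let $a=m_0/m\le1$ and let $P$ have degree at most $k$. With $Z$ standard normal and independent of $X$, put

$$\tilde P(x)=a\,E\,P\big(ax+\sqrt{1-a^2}\,Z\big).$$

This is a polynomial of degree at most $k$. By Jensen's inequality, $S\tilde P(x)\le a^2E\,(SP)(ax+\sqrt{1-a^2}Z)$. Since $aX+\sqrt{1-a^2}Z\sim N(a\theta,1)$, formula (2.1) gives

$$1-R(\theta,x+\tilde P)\ge a^2\big(1-R(a\theta,x+P)\big).$$

Minimize over $|\theta|\le m$, and then take the supremum over $P$. ∎

## 5. The Shape of the Minimax Estimator

Let $\Pi x$ denote the point of $[-m,m]$ nearest to $x$.

**Lemma 5:** For all real $x$, $|\delta_m(x)-\Pi x|\le\sqrt2$, and $|p^{(i)}(x)|\le C_i$ for $i\ge1$.

**Proof:** The derivative $\delta_m^{(i)}(x)$ is the posterior cumulant of order $i+1$. In particular $\delta_m$ is nondecreasing. If $|x|\le m$ and $\theta=x$, it follows that $|\delta_m(X)-x|\ge|\delta_m(x)-x|$ with probability at least $\frac12$. The risk is at most 1, so $|\delta_m(x)-x|\le\sqrt2$. For $x>m$ use $\delta_m(m)\le\delta_m(x)\le m$, and for $x<-m$ use symmetry.

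Consequently

$$\log E\big(e^{s(\theta-\delta_m(x))}\mid X=x\big)=\int_0^s\big(\delta_m(x+y)-\delta_m(x)\big)\,dy\le\tfrac12s^2+3|s|.$$

Each central moment of the posterior is therefore bounded uniformly in $m$ and $x$. So is each cumulant of order at least two. ∎

The next lemma is the main step. It shows that, away from the endpoints, the exact minimax estimator is very close to $x+q_M(x)$. The proof compares $G$ with a smooth measure on short windows, and adapts the hole-filling argument of elliptic regularity theory (Widman (1971)).

**Lemma 6:** For $m\ge2$, $i\ge0$ and $N\ge1$,

$$|(p-q_M)^{(i)}(x)|\le C_{i,N}\,\rho(x)^{-N}\qquad(|x|\le m-1).$$

**Proof:** Let $q=q_M\,\psi(2t-1)$, extended by zero, and put $v=p-q$. Then $q=q_M$ where $t\ge1$, and $|q^{(i)}|\le C_i$. By Lemma 5, $|v^{(i)}|\le C_i$ on $[-m,m]$ for all $i\ge0$.

*Step 1: Reduction to an integral bound.* Suppose $\int_Jv^2\le\Delta$ on an interval $J\subset[-m,m]$ of length at least 1. Then, for $0<\alpha<\frac12$,

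$$\sup_J|v^{(i)}|\le C_{i,\alpha}\,\Delta^{1/2-\alpha}.\tag{5.1}$$

To see this we may assume $0<\Delta\le1$. On a subinterval of length $h\le1$, compare $v$ with its Taylor polynomial of degree $j-1$, where $j>i$. Equivalence of norms on polynomials gives

$$|v^{(i)}|\le C_j(h^{-i-1/2}\Delta^{1/2}+h^{j-i}).$$

Taking $h=\Delta^{1/(2j+1)}$ and $j$ large proves (5.1).

Define

$$V(s)=\int_{\{x:\ t(x)\ge s\}}v^2\,dx .$$

We shall show that for every integer $N\ge1$ there is a $T_N$ such that

$$V(2T)\le T^{-N}\qquad(T_N\le T\le m/4).\tag{5.2}$$

This implies the lemma. When $t(x)\ge4T_N$, take $T=t(x)/4$ and $\alpha=\frac14$ in (5.1) to get $|v^{(i)}(x)|\le C_iT^{-N/4}$. For smaller $t(x)$ use $|v^{(i)}|\le C_i$. Finally replace $N$ by $4N$.

In the rest of the proof constants may depend on $N$, and $T$ is sufficiently large in terms of $N$.

*Step 2: Two measures.* Let $\ell=T^{1/8}$ and $T/2\le s\le2T$. Define

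$$B=\{x:s\le t(x)\le s+3\ell\},\qquad\chi(\theta)=\psi\big((t(\theta)-s-\ell)/\ell\big).$$

The window $B$ consists of two intervals. The function $\chi$ is smooth and is supported in $[-m,m]$, and $|\chi^{(i)}|\le C_i\ell^{-i}$.

With $\omega=\pi/(2M)$ put

$$f_0(x)=\frac{\cos^2\omega x}{\omega^2},\qquad g_0(\theta)=\frac{1+e^{2\omega^2}\cos2\omega\theta}{2\omega^2}.$$

Let $G_0$ be the signed measure on $\mathbb R$ with density $g_0$. Then $f_0=G_0*\phi$, $|g_0-f_0|\le C$, and $f_0'=q_Mf_0$ on $(-M,M)$. By (4.1), $f_0\asymp t^2$ where $t\ge1$. In particular $g_0\ge cT^2$ on the support of $\chi$.

Let $G_1$ be the positive multiple of $G$ for which $f_1=G_1*\phi$ equals $f_0$ at $\pm(m-s)$. For $j=0,1$, for $t(x)\ge1$, and for every real $y$,

$$|G_j|([y-1,y+1])\le Cf_j(x)\,e^{2|y-x|}.\tag{5.3}$$

For $j=0$ this follows from $|g_0(y)|\le C+(M-|y|)^2$. For $j=1$ the left side is at most $f_1(y)/\phi(1)$. Moreover $|(\log f_1)'|\le\sqrt2$ on $[-m,m]$, and $f_1$ decreases in $|y|$ outside that interval.

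Write $p_0=q$ and $p_1=p$, and define

$$h_j=(\chi G_j)*\phi\ge0,\qquad H_j=h_j'-p_jh_j .$$

Since $\chi\cdot(f_j'-p_jf_j)=0$ everywhere,

$$H_j(x)=\int\big(\theta-x-p_j(x)\big)\big(\chi(\theta)-\chi(x)\big)\,\phi(x-\theta)\,G_j(d\theta).\tag{5.4}$$

*Step 3: Use of minimaxity.* Let $W=Sp+\pi^2/M^2$ and $W_0=Sq+\pi^2/M^2$. The function $W_0$ is bounded and vanishes where $t\ge1$. By (2.1), $W*\phi=R(\cdot,\delta_m)-r_m$. This is nonpositive on $[-m,m]$ and zero on the support of $G$. Hence

$$\int Wh_0\le0,\qquad\int Wh_1=0 .$$

Substitute $W=W_0+2v'+v(p+q)$ and integrate by parts. The results are

$$\int v^2h_0\le2\int vH_0-\int W_0h_0,\qquad\int v^2h_1=-2\int vH_1+\int W_0h_1.\tag{5.5}$$

The parts of the right sides coming from outside $B$ are negligible. For $x\notin B$, let $d\ge\ell$ be the distance from $t(x)$ to $[s+\ell,s+2\ell]$. Then $|v(x)|+|p_j(x)|\le Cd$. The integrand in (5.4) vanishes unless $|\theta-x|\ge d$, and in that case $|t(\theta)-s|\le4|\theta-x|$. Using (5.3) with base point $\pm(m-s)$, we get

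$$|v(x)H_j(x)|\le CT^2e^{-d^2/4}.$$

The same bound holds for $|W_0h_j|$, since $\chi(x)=0$ wherever $W_0(x)\ne0$. The integrals of these terms outside $B$ are therefore at most $CT^2e^{-\ell^2/4}$.

Where $t\ge s+3\ell$ we have $h_0\ge cT^2$. The first relation of (5.5), and the sum of the two relations, now give

$$V(s+3\ell)\le CT^{-2}\int_B|vH|+Ce^{-\ell^2/4}\tag{5.6}$$

for $H=H_0$ and for $H=H_0-H_1$, respectively.

By (5.3) and (5.4), $|H_0|\le CT^2/\ell$ on $B$. Taking $H=H_0$ and $s=T/2$ in (5.6) yields

$$V(T)\le C.\tag{5.7}$$

*Step 4: Choice of a window.* Suppose that $V(2T)>T^{-N}$. The interval $[T,2T]$ contains $n=\lfloor T/(3\ell)\rfloor$ consecutive intervals $[s,s+3\ell]$. By (5.7), one of them satisfies

$$\frac{V(s)}{V(s+3\ell)}\le(CT^N)^{1/n}\le1+T^{-1/2}.$$

Use this $s$ in Steps 2 and 3, and put $V_*=V(s+3\ell)$. Then

$$T^{-N}<V_*\le C,\qquad\int_Bv^2\le T^{-1/2}V_* .$$

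Let $K=4N+5$ and $\epsilon=T^{-3/16}V_*^{1/2}$. Apply (5.1) with $\Delta=T^{-1/2}V_*$ and $\alpha=1/(16N+8)$, so that $\Delta^{-\alpha}\le T^{1/16}$. We obtain $|v^{(i)}|\le C\epsilon$ on $B$ for $0\le i\le K$.

On each component of $B$, the function $\log(f_1/f_0)$ has derivative $v$ and vanishes at one endpoint. Its absolute value is thus at most $C\ell\epsilon\le CT^{-1/16}$. Since $|f_0^{(i)}|\le CT^2$ on $B$, it follows that

$$f_1\le CT^2,\qquad|(f_1-f_0)^{(i)}|\le CT^2\ell\epsilon\qquad\text{on }B,\quad0\le i\le K.\tag{5.8}$$

The function $y^i\phi(y)$ is a linear combination of $\phi,\dots,\phi^{(i)}$. Hence

$$\int(\theta-x)^i\phi(x-\theta)\,G_j(d\theta)=D_if_j(x),$$

where $D_i$ is a fixed differential operator of order $i$ with constant coefficients. Expand $\chi(\theta)$ about $x$ in (5.4), and bound the remainder by (5.3) and (5.8). On $B$ this gives

$$H_j=\sum_{i=1}^{K-1}\frac{\chi^{(i)}}{i!}\big(D_{i+1}f_j-p_jD_if_j\big)+O(T^2\ell^{-K}).$$

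Subtract the two expansions, using (5.8), $|\chi^{(i)}|\le C/\ell$ and $|p_1-p_0|\le C\epsilon$. We find that $|H_0-H_1|\le CT^2(\epsilon+\ell^{-K})$ on $B$. Now (5.6) yields

$$V_*\le C\ell\epsilon^2+C\ell^{1-2K}\le CT^{-1/4}V_*+CT^{-N-1}.$$

For large $T$ this contradicts $V_*>T^{-N}$. Thus (5.2) holds. ∎

For $m\ge2$, Lemmas 5 and 6 and (2.2) imply

$$|p|\le C/\rho\ \text{ on }[-m,m],\qquad|p^{(i)}|\le C_i\rho^{-i}\ \text{ on }\mathbb R\quad(i\ge1).\tag{5.9}$$

Lemma 6 also shows that $\log(f/f_0)$ has bounded oscillation on $[-m+1,m-1]$. With Lemma 5 this gives $f\asymp a\rho^2$ on $[-m,m]$ for some number $a=a(m)$. Since $\int_{-m}^mf\ge\frac13$, we have $a\ge cm^{-3}$. Another use of Lemma 5 gives, for each $Y\ge0$,

$$f(x)\ge c_Y\,m^{-3}\qquad(|x|\le m+Y).\tag{5.10}$$

## 6. Approximation by Polynomials

The following lemma uses the classical cosine substitution and a smooth kernel of de la Vallée Poussin type.

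**Lemma 7:** Let $m\ge2$ and $u=k^2/m\ge1$. Suppose $g$ is smooth on $\mathbb R$ and

$$|g(x)|\le A_0(1+|x-\Pi x|),\qquad|g^{(i)}(x)|\le A_i\rho(x)^{-i}\quad(i\ge1).$$

Then for every integer $N\ge1$ there is a polynomial $P$ of degree at most $k$ such that

$$\big[E_\theta(P(X)-g(X))^2\big]^{1/2}\le Cu^{-N}\rho(\theta)^{-4}\qquad(|\theta|\le m).$$

Here $C$ depends only on $N$ and the $A_i$.

**Proof:** Put $T=u^{2/5}$ and $L=m+T$. Then $LT\le2mT^2=2k^2u^{-1/5}$. Let

$$x(y)=L\cos y,\qquad F(y)=g(x(y)),\qquad\varrho(y)=\rho(x(y)).$$

We have $1\le\varrho\le L$ and $L-|x|\le2T\varrho$. Hence $(x')^2=L^2-x^2\le4LT\varrho$. Together with $|x^{(j)}|\le L$, this gives

$$|x^{(j)}|/\varrho\le2(LT/\varrho)^{j/2}\qquad(j\ge1).$$

The derivative $F^{(J)}$ is a sum of terms $g^{(i)}(x)\,x^{(j_1)}\cdots x^{(j_i)}$ with $j_1+\dots+j_i=J$. Therefore

$$|F^{(J)}|\le C_J(LT/\varrho)^{J/2}\qquad(J\ge1).\tag{6.1}$$

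Also $\sqrt\varrho$ has Lipschitz constant at most $\sqrt{LT}\le2k$, so that

$$\varrho(y)\le\varrho(y')\,(1+2k|y-y'|)^2.\tag{6.2}$$

Fix a real even Schwartz function $\kappa$ whose Fourier transform $\int\kappa(z)e^{-i\xi z}dz$ equals 1 near zero and vanishes outside $[-1,1]$. Then $\int F(y-z/k)\kappa(z)\,dz$ is an even trigonometric polynomial of degree at most $k$. It thus equals $P(L\cos y)$ for a polynomial $P$ of degree at most $k$.

The kernel $\kappa$ has integral 1, and all its moments of positive order vanish. Taylor's formula with $J=10N$, together with (6.1) and (6.2), gives

$$|P(x)-g(x)|\le C\left(\frac{LT}{k^2\rho(x)}\right)^{5N}\le Cu^{-N}\rho(x)^{-4}\qquad(|x|\le L).$$

Since $\rho(\theta)\le\rho(x)(1+|x-\theta|)$, the event $|X|\le L$ contributes at most $Cu^{-2N}\rho(\theta)^{-8}$ to $E_\theta(P-g)^2$.

For $|x|>L$ put $d=|x|-m$. Then $d>T$ and $u<d^{5/2}$. Since $|P|\le CT$ on $[-L,L]$, inequality (2.4) gives

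$$(P(x)-g(x))^2\le Cd^2e^{2\sqrt{2ud}}\le Cd^2e^{3d^{7/4}}\le Ce^{d^2/4}.$$

Moreover $|x-\theta|\ge d+t(\theta)$. The event $|X|>L$ therefore contributes at most

$$Ce^{-T^2/4-t(\theta)^2/2}\le Cu^{-2N}\rho(\theta)^{-8}.\qquad∎$$

## 7. Proof of Theorem 1

**Part (a).** Let $m\le2$. The prior with equal masses at $\pm m$ has Bayes rule $m\tanh(mx)$; see Casella and Strawderman (1981). Hence

$$r_m\ge m^2E_m[1-\tanh(mX)]^2\ge m^2\Pr{}_m(X\le0)\ge cm^2 .$$

Since $r_{m,1}\le m^2$, this settles $k=1$.

Let $k\ge2$ and $g=\delta_m/m$. Then $|g|\le1$. The posterior is supported in $[-m,m]$, so its cumulants give $|g^{(i)}|\le C_im^i\le C_i2^i$. Apply Lemma 7 to $g$, with 2 in place of $m$. We obtain a polynomial $P$ of degree at most $k$ such that $E_\theta(mP-\delta_m)^2\le C_Nm^2k^{-2N}$ for $|\theta|\le2$. By the triangle inequality,

$$\sqrt{r_{m,k}}\le\sqrt{r_m}+C_Nmk^{-N}\le\sqrt{r_m}\,(1+C_Nk^{-N}).$$

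**Part (b) and the upper bound in (c).** Let $m\ge2$ and $u=k^2/m$. For $0\le\eta\le1$ put $g=(1-\eta)p+\eta\bar p$. By convexity of the risk and Lemmas 2 and 3, there is an absolute constant $c_0>0$ such that

$$R(\theta,x+g)\le r_m+C\eta m^{-3}-c_0\eta\rho(\theta)^{-4}\qquad(|\theta|\le m).$$

In particular this risk is bounded by an absolute constant.

By (5.9) and Lemmas 3 and 5, $g$ satisfies the hypotheses of Lemma 7 with constants independent of $m$ and $\eta$. For $u\ge1$ we therefore obtain a polynomial $P$ of degree at most $k$ with

$$R(\theta,x+P)\le r_m+C\eta m^{-3}+\big(C_N^*u^{-N}-c_0\eta\big)\rho(\theta)^{-4},$$

where $C_N^*$ does not depend on $\eta$. Choose $u_N>1$ so that $C_N^*u_N^{-N}\le c_0$. When $u\ge u_N$ we may take $\eta=C_N^*u^{-N}/c_0$, and then

$$r_{m,k}\le r_m+C_Nu^{-N}m^{-3}.\tag{7.1}$$

Now let $u<u_N$, so that $m>m_0=k^2/u_N$. If $m_0\ge2$, then (7.1) and Lemma 3 at $m_0$ give

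$$m_0^2(1-r_{m_0,k})\ge\pi^2-C_Nk^{-2}.$$

Lemma 4 carries this bound from $m_0$ to $m$. By Lemma 2,

$$r_{m,k}\le r_m+C_N(km)^{-2}.\tag{7.2}$$

If $m_0<2$, then $k^2<2u_N$, and (7.2) follows from $r_{m,k}\le1\le r_m+\pi^2/m^2$.

Since $(km)^{-2}=u^{-1}m^{-3}$, inequality (7.2) completes (b) in the range $1\le u<u_N$. With $N=1$ it also gives the upper bound in (c).

**Part (d).** Suppose the assertion fails for some $A$. Then there is a sequence of triples $(m,k,P)$, with $m\ge2$, $k^2\le Am$ and $\deg P\le k$, along which

$$m^3\Big(\sup_{|\theta|\le m}R(\theta,x+P)-r_m\Big)\to0 .$$

The average risk of $x+P$ under $G$ is $r_m+\int(P-p)^2f$. By (5.10), for each fixed $Y$,

$$\int_{-m-Y}^{m+Y}(P-p)^2\,dx\to0.\tag{7.3}$$

By (5.9), $\int_{-m}^mp^2\le C$. Thus $\int_{-m}^mP^2$ stays bounded. Since $k^2\le Am$, (2.3) shows that $\max_{[-m,m]}|P|$ also stays bounded. Inequality (2.4) gives

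$$|P(m+z)|\le C_Ae^{\sqrt{2A|z|}}\qquad(z\in\mathbb C).$$

Along a subsequence, $z+P(m+z)$ therefore converges locally uniformly to an entire function $F$ of order at most $\frac12$.

For real $y$ we have $y+p(m+y)=\delta_m(m+y)-m$. Lemma 5, the monotonicity of $\delta_m$ and (7.3) imply

$$|F(y)|\le|y|+\sqrt2\quad(y\in\mathbb R),$$

$$-\sqrt2\le F(y)\le0\quad(y\ge0),\qquad F(y)\le\sqrt2-3\quad(y\le-3).$$

The entire function $(F(z)-F(0))/z$ has order less than 1 and is bounded on the real line. By the Phragmén–Lindelöf theorem it is bounded in both half-planes, and hence is constant. Thus $F$ is linear. Being bounded on $[0,\infty)$, it is constant. This is impossible because $\sqrt2-3<-\sqrt2$.

**The lower bound in (c).** Lemmas 2 and 3 give

$$r_{m,k}-r_m\ge c(km)^{-2}-Cm^{-3}\qquad(m\ge2).$$

This proves the bound for $m\ge A_0k^2$, where $A_0$ is a sufficiently large absolute constant. For $\max(2,k^2)\le m\le A_0k^2$, part (d) with $A=1$ gives

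$$r_{m,k}-r_m\ge cm^{-3}\ge cA_0^{-1}(km)^{-2}.$$

This completes the proof. ∎
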